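\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Mc}{\mathcal M}

\begin{document}

\begin{frontmatter}
\title{Exact Smoothness Order of the Adaptive Smooth Disturbance Observer under Smooth Time-Varying Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive smooth disturbance observer (ASDO) used in helicopter attitude tracking has an exponent parameter $m>2$, and its main attraction is a smooth output. This paper determines how smooth that output can be. The setting is noise-free and continuous-time, and the disturbances are $C^\infty$ with given bounds on their first two derivatives. Smoothness is measured by the H\"older order in time that the output of every solution has after a finite transient. For $m>3$, the best order over all tunings is $1-1/m$, so no tuning guarantees a Lipschitz output. For $2<m\le3$, the answer depends on the arithmetic of $q=1/(m-2)$. The best order is $2q$ if $q$ is not an integer, $3q-1$ if $q$ is odd, and infinite if $q$ is even. Hence a $C^\infty$ output can be guaranteed exactly for $m=5/2,\,9/4,\,13/6,\dots$. These orders are attained for all positive injection coefficients once the initial gain is large enough. For $2<m\le3$ and such a gain, the estimate is also exact, after the transient, at every instant at which the disturbance is stationary. Two closed-form examples illustrate the results.
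\end{abstract}
\end{frontmatter}

\section{Introduction}

In observer-based attitude control of a small helicopter, the disturbance estimate is fed forward to the motors, so any irregularity of the estimate enters the commanded voltages. Finite-time observers make this issue delicate, because they use injection terms that are not Lipschitz at zero error.

The super-twisting differentiator \cite{Levant} and its adaptive version \cite{Laghrouche} contain a discontinuous term. In ideal continuous time they reproduce a Lipschitz disturbance exactly, but their usual sampled implementations chatter. Shtessel, Shkolnikov and Levant \cite{Shtessel} replaced the super-twisting exponents by $(m-1)/m$ and $(m-2)/m$ with $m>2$, which makes the vector field continuous. Related finite-time observers were designed in \cite{Perruquetti}. Wang, Li, Yu and He \cite{Wang} combined these exponents with linear terms and a dead-zone adaptive gain, and called the result the adaptive smooth disturbance observer (ASDO); see also \cite{Wang2,Wang3}. They proved finite-time convergence of the error to zero for constant disturbances, and to a neighborhood of zero for Lipschitz ones. The smoothness of the output is asserted in \cite[Remark 2]{Wang} for the family $m>2$ and is supported by simulation.

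Other work on continuous observers of this type concerns the size of the error, through input-to-state stability \cite{Bernuau}, homogeneous Lyapunov functions \cite{Cruz} and homogeneous $\mathcal L_2$-gains \cite{Voss}. Regular signals have been obtained by changing the algorithm. In \cite{Ding} a sliding-mode controller is regularized, and in \cite{Aldana} an exact differentiator is given a Lipschitz output by an additional filter. To our knowledge, the regularity of the unmodified observer under time-varying disturbances has not been determined. Its equations give only the H\"older order $1-1/m$ directly.

The difficulty lies at the stationary points of the disturbance, where the equilibrium of the error system passes through the singular point of the vector field. Put $q=1/(m-2)$. At a distance $\ell$ in time from a nondegenerate stationary point, the relaxation time of the observer is of order $\ell^q$. This suggests that the observer can follow the equilibrium through the singularity only if $q\ge1$. We turn this observation into a complete classification, for noise-free measurements and $C^\infty$ disturbances with bounded first and second derivatives. The contributions are the following.
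\begin{enumerate}
\item[1)] For $2<m\le3$ and a large enough initial gain, the ultimate smoothness order of the output is $2q$, $3q-1$ or $\infty$, according as $q$ is nonintegral, odd or even. The finite orders cannot be exceeded at any nondegenerate stationary point of the disturbance after the transient.
\item[2)] For $m>3$, no tuning improves on the order $1-1/m$. For each final gain, a generic disturbance near any sinusoid produces infinitely many vertical tangents in the output of every solution with that final gain.
\item[3)] Under the conditions of 1), the estimation error ultimately vanishes at each instant at which the disturbance is stationary. The gain condition that involves the second derivative of the disturbance is sharp up to a constant factor.
\end{enumerate}

Section 2 states the problem and proves four lemmas. Section 3 contains the main results, Section 4 gives closed-form examples, and Section 5 concludes.

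Notations: We write $\sig(x)^\gamma=|x|^\gamma\operatorname{sgn}(x)$. For $\sigma=n+\gamma$ with an integer $n\ge0$ and $0<\gamma\le1$, $\Hc^\sigma$ is the class of $C^n$ functions whose $n$th derivative is locally $\gamma$-H\"older. Thus $\Hc^1$ means locally Lipschitz. We put $\Hc^\infty=C^\infty$. The positive constants $c,C$ may change from line to line, and $A\asymp B$ means that $A$ is $B$ times a factor in $[c,C]$. ``Ultimately'' means ``from some finite time on''.

\section{Problem Formulation and Preliminaries}

\subsection{The helicopter channel and the observer}

The elevation and pitch angles $\theta=(\theta_1,\theta_2)^T$ of the helicopter in \cite{Wang} obey
\begin{equation}\label{heli}
\ddot\theta=f_0(\theta)+B(\theta)V+(d_1,d_2)^T .
\end{equation}
Here $V$ is the vector of motor voltages, $f_0$ and $B$ are known and smooth, and $B$ is invertible for $|\theta_2|<\pi/2$. Fix one channel and call its disturbance $d$. The observer integrates the model of that channel with the estimate $\hat d$ in place of $d$. The difference $s$ between the measured and the predicted angular rate then satisfies $\dot s=d-\hat d$. With
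\[
g(x)=k_1\sig(x)^{1-1/m}+k_2x,\qquad h(x)=k_3\sig(x)^{1-2/m}+k_4x,
\]
the ASDO of \cite{Wang} is
\begin{equation}\label{asdo}
\hat d=g(Ls)+\varphi_d,\qquad \dot\varphi_d=L\,h(Ls),\qquad
\dot L=\begin{cases}\kappa,&|s|\ge\varepsilon_d,\\0,&|s|<\varepsilon_d.\end{cases}
\end{equation}
For a given $m>2$, a \emph{tuning} is any choice of positive $k_1,\dots,k_4$, $\kappa$, $\varepsilon_d$ and $L_0=L(0)$. The inequality imposed on the $k_i$ in \cite{Wang} is not needed. Solutions are understood in the sense of Filippov and are not assumed to be unique. They exist for all $t\ge0$, since $g$ and $h$ grow linearly and $L\le L_0+\kappa t$.

\begin{assumption}\label{ass}
The disturbance belongs to the class
\[
\Dc(\delta_1,\delta_2)=\{d\in C^\infty[0,\infty):\ |\dot d|\le\delta_1,\ |\ddot d|\le\delta_2\},\qquad \delta_1,\delta_2>0 .
\]
\end{assumption}

A tuning \emph{achieves the order $\sigma$} on a class of disturbances if, for every $d$ in the class and every solution, $\hat d$ is ultimately in $\Hc^\sigma$. Our objective is to find the largest achievable order.

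Every tuning achieves the order $1-1/m$, because $Ls$ and $\varphi_d$ are locally Lipschitz. On the other hand, if $s(t_0)=0\ne\dot s(t_0)$, then \eqref{asdo} gives
\begin{equation}\label{vert}
\hat d(t)-\hat d(t_0)=(c_0+o(1))\sig(t-t_0)^{1-1/m},\qquad c_0\ne0 .
\end{equation}
We then say that $\hat d$ has a \emph{vertical tangent} at $t_0$. Near such a point $\hat d$ lies in no $\Hc^\sigma$ with $\sigma>1-1/m$.

Throughout, $q=1/(m-2)$, so that $mq=2q+1$ and $(m-1)q=q+1$. Define
\[
x=Ls,\quad \phi=d-\varphi_d,\quad w=\dot d/L,\quad \mu=\dot L/L^2,\quad d\tau=L\,dt .
\]
With primes on signals denoting $d/d\tau$, the error system is
\begin{equation}\label{err}
x'=\phi-g(x)+\mu x,\qquad \phi'=w-h(x).
\end{equation}
When $L$ is constant we take $\tau=Lt$. Then $w'=\ddot d/L^2$ and
\begin{equation}\label{frozen}
x'=\phi-g(x)=d-\hat d,\qquad \phi'=w-h(x).
\end{equation}
Where $x\ne0$, the solution of \eqref{frozen} is smooth and satisfies
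\begin{equation}\label{scalar}
x''+(g(x))'+h(x)=w .
\end{equation}

Two conditions on the initial gain will be used:
\begin{align}
\delta_1&\le\eta\min\{L_0,\ \varepsilon_dL_0^2\},\label{G1}\\
\delta_1^{\,q-1}\delta_2&\le\eta L_0^{\,q+1}.\label{G2}
\end{align}
The constant $\eta\in(0,1]$ depends only on $m,k_1,\dots,k_4$. It is fixed small enough for the proofs of Lemma \ref{bounded} and, if $m\le3$, Theorem \ref{capture}. In Lemmas \ref{bounded} and \ref{lyap} and in Theorems \ref{capture} and \ref{lowgain}, the constants $c,C$ also depend only on $m,k_1,\dots,k_4$. Elsewhere they may depend on the solution, on the time interval and on the order of differentiation.

\subsection{Lemmas}

The first lemma uses the energy function of \cite{Shtessel}, made strict by the usual small cross term.

\begin{lemma}\label{bounded}
If $|\dot d|\le\delta_1$, every solution satisfies $\limsup(|x|+|\phi|)\le C\delta_1/L_0$. If \eqref{G1} also holds, then $L$ is ultimately constant, and $L\equiv L_0$ when $s(0)=\phi(0)=0$.
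\end{lemma}

\begin{proof}
Let $H(x)=\int_0^xh$. Then $k_4x^2/2\le H\le xh\le2H$, $|g|\le C|h|$ and $k_2xh\le gh$. For small $\epsilon>0$, the function $W=\phi^2/2+H-\epsilon x\phi$ satisfies $W\asymp\phi^2+H$. Along \eqref{err},
\[
W'=-gh-\epsilon\phi^2+\epsilon g\phi+\epsilon xh+(\phi-\epsilon x)w+\mu x(h-\epsilon\phi).
\]
Since $g\phi\le\phi^2/2+Cgh$, a small enough $\epsilon$ gives
\[
W'\le-2cW+C|w|\sqrt W+C\mu W\le(-c+C\mu^2)W+Cw^2 .
\]
Moreover, $\int\mu^2d\tau=\int\dot L^2L^{-3}dt\le\kappa/(2L_0^2)$. Apply Gronwall's inequality from a time after which $C\int\mu^2d\tau\le1$. This gives $\limsup W\le C(\delta_1/L_0)^2$, which is the first claim.

Under \eqref{G1} it follows that $\limsup|s|\le C\delta_1/L_0^2<\varepsilon_d$, so the adaptation stops. If $W(0)=0$, then $\mu=0$ and $W\le C(\delta_1/L_0)^2$ for as long as $|s|<\varepsilon_d$. Hence $|s|$ never reaches $\varepsilon_d$.
\end{proof}

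For a constant input $w=a$, the equilibrium of \eqref{frozen} is $(X(a),G(a))$, where $X=h^{-1}$ and $G=g\circ X$. Both functions are $C^1$, and for $|a|\le1$,
\begin{equation}\label{XG}
X(a)\asymp\sig(a)^{2q+1},\qquad |X'(a)|\le C|a|^{2q},\qquad |G'(a)|\le C|a|^q .
\end{equation}
Comparison with this equilibrium is the classical approach to slowly varying systems \cite[Section 9.6]{Khalil}. Here it must remain valid as $a$ passes through zero, where the linearization is unbounded. Define
\[
e=x-X(a),\quad f=\phi-G(a),\quad R=(|x|+|X(a)|)^{1/m},\quad z=e/R,
\]
with $z$ and $z/R$ read as zero when $R=0$. For $0<\gamma\le1$ one has $\sig(x)^\gamma-\sig(y)^\gamma\asymp(x-y)(|x|+|y|)^{\gamma-1}$. Hence, for $|x|,|a|\le1$,
\begin{equation}\label{incr}
\Delta_g:=g(x)-G(a)\asymp z,\qquad \Delta_h:=h(x)-a\asymp z/R,\qquad |z|\le R^{m-1}.
\end{equation}

\begin{lemma}\label{lyap}
On the cube $|x|,|\phi|,|a|\le1$ there are continuous functions
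\[
N\asymp|z|+|f|,\qquad \rho\asymp N^{1/(m-1)}+|a|^q
\]
with the following property. Along any solution of \eqref{frozen} and any $C^1$ function $a(\tau)$ that stay in the cube,
\begin{equation}\label{Nineq}
N'\le-cN/\rho+C\rho|a'|+C|w-a|\qquad\text{wherever }N>0 .
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
E=\frac{f^2}2+\int_{X(a)}^x(h(\xi)-a)\,d\xi,\qquad \rho=\big(E+|a|^{2q+2}\big)^{1/(2m-2)} .
\]
The integral is at most $e\Delta_h\asymp z^2$, and its integrand has modulus at least $c|\xi-X(a)|/R^2$. Thus $E\asymp f^2+z^2$. We also have $\sqrt E\le\rho^{m-1}$ and $|a|^q\le\rho$.

Next, $R\le C\rho$. This follows from \eqref{XG} if $|x|\le2|X(a)|$, and from $|z|\ge R^{m-1}/3$ otherwise. Consequently $|e|\le C\rho|z|$ and $|ef|/\rho\le CE$.

Work on the set $E>0$, where $E$ and $\rho$ are $C^1$. Let $D=(f-\Delta_g)\partial_x-\Delta_h\partial_\phi$ be the derivative along \eqref{frozen} with the constant input $w=a$. Then
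\[
-DE=\Delta_g\Delta_h\asymp z^2/R\le R^{2m-3}.
\]
Hence $DE\le-cz^2/\rho$ and $|D\rho|\le C$. Since $D(ef)=f^2-f\Delta_g-e\Delta_h$, we obtain
\[
D(ef/\rho)\ge(f^2-C|zf|-Cz^2)/\rho\ge(f^2/2-Cz^2)/\rho .
\]
For small $\epsilon>0$, the function $U=E-\epsilon ef/\rho$ therefore satisfies $U\asymp E$ and $DU\le-cU/\rho$.

It remains to bound two partial derivatives. We have $\partial_\phi E=f$ and $|\partial_aE|=|fG'(a)+e|\le C\rho\sqrt E$. Together with $|a|^{2q+1}\le\rho^m$, these give $|\partial_\phi\rho|\le C\rho^{2-m}$ and $|\partial_a\rho|\le C\rho^{3-m}$. Using \eqref{XG},
\begin{align*}
|\partial_\phi(ef/\rho)|&\le|e|/\rho+CE\rho^{1-m}\le C\sqrt E,\\
|\partial_a(ef/\rho)|&\le(|fX'|+|eG'|)/\rho+CE\rho^{2-m}\le C\rho\sqrt E .
\end{align*}
Take $N=\sqrt U$, with $N=0$ where $E=0$. Then $DN\le-cN/\rho$, $|\partial_\phi N|\le C$ and $|\partial_aN|\le C\rho$. The identity $N'=DN+a'\partial_aN+(w-a)\partial_\phi N$ gives \eqref{Nineq}.
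\end{proof}

The zero set of $w$ may be an arbitrary closed set, and the next lemma carries derivative estimates across it. Let $I$ be a compact interval, let $w\in C^\infty(I)$ with $|w|\le1$, and put $\Omega=\{\tau\in I:w(\tau)\ne0\}$. For real $b$, let $S^b$ consist of the functions $y\in C^\infty(\Omega)$, extended by zero to $I$, such that
\[
|y^{(j)}|\le C_j|w|^{b-j}\quad\text{on }\Omega\text{ for every }j\ge0 .
\]

\begin{lemma}\label{symbol}
The classes $S^b$ have the following properties.

1) They decrease as $b$ increases, $w\in S^1$, and $S^{b_1}S^{b_2}\subset S^{b_1+b_2}$. Differentiation on $\Omega$ maps $S^b$ into $S^{b-1}$.

2) Let $F\in C^\infty(\mathbb R)$ have a zero of order $n\ge1$ at the origin. If $v_1,v_2\in S^1$ and $v_1-v_2\in S^b$, then $F(v_1)-F(v_2)\in S^{b+n-1}$.

3) If $b>0$, then $S^b\subset\Hc^b(I)$.
\end{lemma}

\begin{proof}
Part 1) follows from the definition and the Leibniz rule.

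For 2), write $F'(a)=a^{n-1}\tilde F(a)$ with $\tilde F$ smooth, and put $u_\lambda=v_2+\lambda(v_1-v_2)$. By the chain rule, $\tilde F(u_\lambda)$ satisfies the estimates of $S^0$ uniformly in $\lambda\in[0,1]$. Now apply 1) to
\[
F(v_1)-F(v_2)=(v_1-v_2)\int_0^1u_\lambda^{n-1}\tilde F(u_\lambda)\,d\lambda .
\]

For 3), let $\beta>0$ be a Lipschitz constant of $w$, and first suppose $b\le1$. Take two points at distance $\ell$. If $|w|\le2\beta\ell$ at one of them, then $|y|\le C\ell^b$ at both. Otherwise $|w|\ge\beta\ell$ between them, and the increment of $y$ is at most $C\ell\cdot\ell^{b-1}$. Thus $y\in\Hc^b$. If $b>1$, the bound $|y|\le C|w|^b$ shows that $y$ has derivative zero at each zero of $w$. Its derivative on all of $I$ therefore belongs to $S^{b-1}$, and induction applies.
\end{proof}

\begin{lemma}\label{zeros}
Let $m>3$, and let $w$ be smooth with only simple zeros. Then the solutions of \eqref{frozen} are unique in both directions of time. At a zero $\tau_0$ of $x$,
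\[
x(\tau)=(c_0+o(1))(\tau-\tau_0)^n,\qquad c_0\ne0,
\]
where $n=1$ if $\phi(\tau_0)\ne0$, $n=2$ if $\phi(\tau_0)=0\ne w(\tau_0)$, and $n=3$ if $\phi(\tau_0)=w(\tau_0)=0$.
\end{lemma}

\begin{proof}
The system is smooth for $x\ne0$, so it suffices to work near a zero $\tau_0=0$ of $x$. With $J$ denoting integration from $0$,
\begin{equation}\label{volterra}
x=p-Jg(x)-J^2h(x),\qquad p=\phi(0)\tau+J^2w=(c_0+o(1))\tau^n .
\end{equation}
For small $\ell$, Young's inequality shows that $M=\max_{|\tau|\le\ell}|x|$ satisfies
\[
M\le C\big(\ell^n+\ell M^{1-1/m}+\ell^2M^{1-2/m}\big)\le M/2+C(\ell^n+\ell^m).
\]
Since $n\le3<m$, we get $x=O(|\tau|^n)$. The two integrals involving $x$ in \eqref{volterra} are then $O(|\tau|^{n+1-n/m})=o(|\tau|^n)$, which proves the expansion.

Two solutions $x,\bar x$ with the same data at $0$ share this expansion. Hence
\[
|g(x)-g(\bar x)|\le C|\tau|^{-n/m}|x-\bar x|,\qquad |h(x)-h(\bar x)|\le C|\tau|^{-2n/m}|x-\bar x| .
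\]
By \eqref{volterra}, the finite number $\Delta=\sup_{0<|\tau|\le\ell}|x-\bar x|/|\tau|^n$ satisfies $\Delta\le C\ell^{1-n/m}\Delta$. Thus $\Delta=0$ for small $\ell$.
\end{proof}

\section{Main Results}

We treat the range $2<m\le3$ first, then the obstructions to a Lipschitz output, and finally combine the two. The answer will be
\begin{equation}\label{sigma}
\sigma(m)=\begin{cases}
1-1/m,& m>3,\\
2q,& 2<m\le3,\ q\text{ not an integer},\\
3q-1,& q=1,3,5,\dots,\\
\infty,& q=2,4,6,\dots.
\end{cases}
\end{equation}

\subsection{Exactness at Stationary Points}

\begin{theorem}\label{capture}
Let $2<m\le3$, and suppose that Assumption \ref{ass}, \eqref{G1} and \eqref{G2} hold. For every solution there is a finite time $T$ after which $L$ is constant and
\begin{equation}\label{point}
|d(t)-\hat d(t)|\le C\,\frac{\delta_2}{L^2}\left|\frac{\dot d(t)}{L}\right|^{2q},\qquad x\asymp\sig(w)^{2q+1}.
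\end{equation}
In particular, $\hat d(t)=d(t)$ at every $t\ge T$ with $\dot d(t)=0$.
\end{theorem}

\begin{proof}
By Lemma \ref{bounded}, ultimately $L$ is constant and $|x|,|\phi|\le1$. Put $\alpha=\delta_1/L$ and $\beta=\delta_2/L^2$. Then $|w|\le\alpha\le1$, $|w'|\le\beta$ and $\alpha^{q-1}\beta\le\eta$. Recall that $q\ge1$.

First apply Lemma \ref{lyap} with $a=0$. It gives $N'\le-cN^{1/(q+1)}+C\alpha$, so ultimately
\begin{equation}\label{iss}
|x|\le C\alpha^{2q+1},\qquad |\phi|\le C\alpha^{q+1}.
\end{equation}

Now apply Lemma \ref{lyap} with $a=w$. By \eqref{XG}, \eqref{incr} and \eqref{iss}, the new $N$ is at most $C\alpha^{q+1}$. Since $2/(m-1)=1+(q-1)/(q+1)$, this implies
\[
\rho^2\le C\big(\alpha^{q-1}N+|w|^{2q}\big).
\]
Let $\Psi=N-K\beta|w|^{2q}$, where $K\ge1$ is to be chosen and $\eta\le1/K$. Wherever $\Psi>0$,
\[
\beta\rho^2\le CN/K,\qquad
\big|(K\beta|w|^{2q})'\big|\le2qK(\alpha^{q-1}\beta)\,\beta|w|^q\le C\beta\rho,
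\]
with $C$ independent of $K$. For a large fixed $K$, \eqref{Nineq} then gives
\[
\Psi'\le-\frac{cN}{\rho}+C\beta\rho\le-\frac{cN}{2\rho}\le-c_1\sqrt{\beta N}\le-c_1\sqrt{\beta\Psi}
\]
with $c_1>0$. Hence $\Psi$ becomes nonpositive in finite time and remains so. From then on,
\begin{equation}\label{Nbound}
|x'|=|f-\Delta_g|\le CN\le CK\beta|w|^{2q},
\end{equation}
which is the first estimate in \eqref{point}.

Where $w=0$ we have $N=0$, and so $x=0$. Where $w\ne0$ we have $R\ge c|w|^q$, and \eqref{incr} gives
\begin{equation}\label{hbound}
|h(x)-w|\le CK\beta|w|^q\le CK\eta|w|\le|w|/2
\end{equation}
for small $\eta$. Thus $h(x)\asymp w$, which gives the second estimate.
\end{proof}

\begin{remark}
Estimate \eqref{iss} is the usual homogeneous ultimate bound \cite{Bernuau,Cruz}. It gives an error of order $L^{-(q+1)}$, whereas \eqref{point} gives $L^{-2(q+1)}$. Theorem 1 of \cite{Wang} yields exactness when $\dot d$ vanishes identically. Under the present hypotheses, it is enough that $\dot d$ vanish at the instant considered.
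\end{remark}

\subsection{Smoothness Analysis for $2<m\le3$}

Fix a solution as in Theorem \ref{capture} and a compact interval $I$ of the variable $\tau$ after the transient. The classes $S^b$ refer to this interval. We differentiate \eqref{scalar} and use the stability of its leading part to control each derivative. This device is familiar from degenerate elliptic equations \cite{KN}.

\begin{lemma}\label{deriv}
Under the hypotheses of Theorem \ref{capture}, $x\in S^{2q+1}$.
\end{lemma}

\begin{proof}
On $\Omega$ put $r=|x|^{1/m}\asymp|w|^q$. By \eqref{Nbound}, $|r'|\le C|w|^{q-1}$. For $k\ge0$,
\begin{equation}\label{gk}
|h^{(k)}(x)|\le C|w||x|^{-k},\qquad |g^{(k)}(x)|\le C|w|^{q+1}|x|^{-k}.
\end{equation}
We prove by induction on $j\ge1$ that
\begin{equation}\label{Aj}
|x^{(j)}|+r|x^{(j+1)}|\le C|x||w|^{-j}\quad\text{on }\Omega .
\end{equation}
For $j=1$ this follows from \eqref{Nbound}, \eqref{hbound} and $x''=w-h(x)-g'(x)x'$.

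Let $j\ge2$, and assume \eqref{Aj} for all smaller indices. The case $j-1$ gives
\begin{equation}\label{crude}
|x^{(j)}|\le C|x||w|^{-j}\,|w|^{1-q}.
\end{equation}
Differentiating \eqref{scalar} $i$ times, for $1\le i\le j$, yields
\begin{equation}\label{lin}
x^{(i+2)}+g'(x)x^{(i+1)}+h'(x)x^{(i)}=F_i .
\end{equation}
Here $F_i-w^{(i)}$ is a linear combination of the products
\[
h^{(k)}(x)\prod_{l=1}^kx^{(n_l)}\quad\Big(\sum n_l=i\Big),\qquad
g^{(k)}(x)\prod_{l=1}^kx^{(n_l)}\quad\Big(\sum n_l=i+1\Big),
\]
with $k\ge2$ and $n_l\ge1$. In the first kind all $n_l<j$, so the product is $O(|w|^{1-i})$. In the second kind at most one $n_l$ equals $j$, and the others are smaller. By \eqref{gk} and \eqref{crude}, such a product is $O(|w|^{q-i}|w|^{1-q})$. Hence
\begin{equation}\label{Fi}
|F_i|\le C|w|^{1-i},\qquad 1\le i\le j .
\end{equation}
Equation \eqref{lin} with $i=j-1$ now gives $|x^{(j+1)}|\le C|w|^{2-j}$. Therefore
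\begin{equation}\label{apriori}
\zeta:=|w|^{j-2q-1}\big(x^{(j)},\ r\,x^{(j+1)}\big)^T\quad\text{satisfies}\quad|\zeta|\le C|w|^{1-q}.
\end{equation}
Claim \eqref{Aj} says that $\zeta$ is bounded, so the step is complete if $q=1$.

Let $q>1$. We have $rg'(x)=k_1(1-1/m)+k_2r$ and $r^2h'(x)=k_3(1-2/m)+k_4r^2$. Both $r'$ and $rw'/w$ are $O(|w|^{q-1})$. Thus \eqref{lin} and \eqref{Fi} with $i=j$ give
\[
r\zeta'=\big(A+O(|w|^{q-1})\big)\zeta+O(1),\qquad
A=\begin{bmatrix}0&1\\-k_3\frac{m-2}m&-k_1\frac{m-1}m\end{bmatrix}.
\]
The matrix $A$ is Hurwitz. Let $P$ be positive definite with $A^TP+PA$ negative definite, and put $Z=(\zeta^TP\zeta)^{1/2}$. There are $w_*,Z_0>0$ such that $rZ'\le-cZ$ whenever $0<|w|\le w_*$ and $Z\ge Z_0$. After reducing $w_*$, at these points we also have
\begin{equation}\label{mono}
\big(\log(|w|^qZ)\big)'\le q\beta/|w|-c/r<0 .
\end{equation}
Enlarge $Z_0$ so that $Z<Z_0$ on the compact set $\{|w|\ge w_*\}$, and also at the left endpoint of $I$ if that point lies in $\Omega$.

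Suppose that $Z(\tau_*)>Z_0$. Since $Z'<0$ wherever $Z\ge Z_0$, we have $Z>Z_0$ at all earlier points of the same component of $\Omega$. The left endpoint of this component must then be a zero of $w$. By \eqref{mono}, $|w|^qZ$ is at least its positive value at $\tau_*$ at all these earlier points. By \eqref{apriori}, it tends to zero at the left endpoint. This contradiction proves $Z\le Z_0$ and completes the induction.
\end{proof}

\begin{theorem}\label{smooth}
Under the hypotheses of Theorem \ref{capture}, every solution has the following properties.

1) $\hat d\in\Hc^{\sigma(m)}$ on $(T,\infty)$.

2) Suppose that $q$ is not an even integer, $t_0>T$ and $\dot d(t_0)=0\ne\ddot d(t_0)$. Then for no $\sigma>\sigma(m)$ is $\hat d$ of class $\Hc^\sigma$ near $t_0$.
\end{theorem}

\begin{proof}
1) Since $\hat d=d-x'$, it suffices to show that $x\in\Hc^{\sigma(m)+1}(I)$. Lemmas \ref{symbol} and \ref{deriv} give $x\in\Hc^{2q+1}$, which settles the nonintegral case.

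Put $v=h(x)$. By Lemma \ref{deriv}, \eqref{gk} and the chain rule, $v\in S^1$ and $g(x)\in S^{q+1}$. On $\Omega$, equation \eqref{scalar} reads
\begin{equation}\label{fix}
v=w-\Phi(v),\qquad \Phi(v)=(G(v))'+(X(v))'' .
\end{equation}
As $2q-1\ge q$, it follows that $v-w\in S^q$. In the coordinate $y=\sig(x)^{1/(2q+1)}$,
\begin{equation}\label{ycoord}
h=k_3y+k_4\sig(y)^{2q+1},\qquad g=k_1\sig(y)^{q+1}+k_2\sig(y)^{2q+1}.
\end{equation}

If $q$ is an integer, then $x=y^{2q+1}$, and $h$ is a polynomial in $y$ with positive derivative. So $X$ is $C^\infty$ with a zero of order $2q+1$. Lemma \ref{symbol} gives
\[
x-X(w)=X(v)-X(w)\in S^{3q}\subset\Hc^{3q}.
\]
Since $X(w)$ is smooth, $x\in\Hc^{3q}$. This settles the odd case.

If $q$ is even, then $g$ is a polynomial in $y$ as well, so $G$ is $C^\infty$ with a zero of order $q+1$. Define $v_0=w$ and $v_{n+1}=w-\Phi(v_n)$. By induction, each $v_n$ is smooth on $I$, vanishes where $w$ does, and belongs to $S^1$. If $v-v_n\in S^b$, then \eqref{fix} and Lemma \ref{symbol} give
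\[
v-v_{n+1}=\Phi(v_n)-\Phi(v)\in S^{b+q-1}+S^{b+2q-2}=S^{b+q-1}.
\]
Therefore $v-v_n\in S^{q+n(q-1)}$ for every $n$. Since $q\ge2$, part 3) of Lemma \ref{symbol} shows that $v$ is $C^\infty$. So is $x=X(v)$.

2) Shift $\tau$ so that $t_0$ corresponds to $\tau=0$. By \eqref{point}, $|x|\asymp|\tau|^{2q+1}$ near $0$, and $x$ changes sign there.

Let $q$ be nonintegral, and suppose that $x\in\Hc^b$ with $b>2q+1$. Then $x$ is a polynomial plus $O(|\tau|^b)$. This polynomial has modulus $\asymp|\tau|^{2q+1}$ and changes sign at $0$. Hence $2q+1$ is an odd integer, a contradiction.

Let $q$ be odd, and suppose that $x\in\Hc^b$ with $b>3q$. Then $x\in C^{3q}$, and
\[
x=\tau^{2q+1}\big(Q(\tau)+o(|\tau|^{q-1})\big),\qquad x'=\big((2q+1)Q(0)+o(1)\big)\tau^{2q},
\]
where $Q$ is a polynomial with $Q(0)\ne0$. Taking the real $(2q+1)$th root shows that $y$ is a polynomial plus $o(|\tau|^q)$. The same holds for $h(x)$ by \eqref{ycoord}, for $w$, and for $x''\in C^{3q-2}\subset C^q$. By \eqref{scalar}, it holds for $g'(x)x'$ on $\tau\ne0$. But $g'(x)x'=(c_0+o(1))|\tau|^q$ with $c_0\ne0$, which has no such expansion when $q$ is odd.
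\end{proof}

\subsection{Loss of Lipschitz Continuity}

Consider the Fr\'echet space of smooth functions on $[0,\infty)$ that are bounded together with all their derivatives. Let $\Mc$ be its open subset defined by $\inf(|\dot d|+|\ddot d|)>0$. This set contains every nonconstant sinusoid.

\begin{theorem}\label{generic}
Let $m>3$, and fix any tuning and any $L_*>0$. There is a dense $G_\delta$ subset of $\Mc$, depending on $L_*$, with the following property. For each $d$ in this subset, and each solution whose gain is ultimately $L_*$, the output $\hat d$ has vertical tangents at arbitrarily large times.
\end{theorem}

\begin{proof}
Consider \eqref{frozen} with $L=L_*$. Call two distinct zeros of $w$ \emph{connected} if some solution has $x=\phi=0$ at both. Let $\Mc_n$ be the set of $d\in\Mc$ with no connected pair in $0\le\tau\le n$.

The set $\Mc_n$ is open. Indeed, let $d_k\to d\in\Mc$, and suppose that each $d_k$ has a connected pair in $[0,n]$. For large $k$, $|w_k'|$ is uniformly bounded below at the zeros of $w_k$, and $w_k''$ is uniformly bounded. These zeros are therefore uniformly separated. The connecting solutions are uniformly bounded by linear growth, so the Arzel\`a--Ascoli theorem yields a connected pair for $d$.

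The set $\Mc_n$ is also dense. For $d\in\Mc$, the function $w$ has finitely many zeros in $[0,n]$. Suppose that $\tau_1<\tau_2$ are connected by a solution $x$. By Lemma \ref{zeros}, there is a compact interval $I_0\subset(\tau_1,\tau_2)$ on which neither $x$ nor $w$ vanishes. Let $\bar x$ solve \eqref{scalar} on $I_0$ with initial data close to, but different from, those of $x$. Let $\chi$ be smooth, equal to $0$ near the left end of $I_0$ and to $1$ near the right end. On $I_0$ define
\[
\tilde x=x+\chi(\bar x-x),\qquad \tilde w=\tilde x''+(g(\tilde x))'+h(\tilde x),
\]
and put $\tilde w=w$ elsewhere.

The difference $\tilde w-w$ is smooth and supported inside $I_0$. It tends to zero with all derivatives as $\bar x\to x$. Hence $\tilde w$ has the same zeros as $w$, and the corresponding disturbance with $\tilde d(0)=d(0)$ is as close to $d$ as desired. Under $\tilde w$, the solution that starts at the origin at $\tau_1$ leaves $I_0$ in a state different from that of $x$. By backward uniqueness it misses the origin at $\tau_2$. Pairs that were not connected remain so, because uniqueness implies continuous dependence on $w$. Finitely many such steps lead into $\Mc_n$.

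By Baire's theorem, $\bigcap_n\Mc_n$ is a dense $G_\delta$ subset of $\Mc$. Take $d$ in this set and a solution whose gain is ultimately $L_*$. After the gain settles, Lemma \ref{zeros} shows that the zeros of $x$ are isolated and have order one, two or three. At most one has order three. If the zeros of order one were confined to a bounded interval, then ultimately $x\ge0$ or ultimately $x\le0$.

Suppose this is so. By Lemma \ref{bounded}, $x$ and $\phi$ are bounded. Since $h(x)=(d-\phi)'$ has one sign and $d$ is bounded, $h(x)$ is integrable. Barbalat's lemma \cite{Khalil} states that a uniformly continuous function with a convergent integral tends to zero. Apply it in turn to $h(x)$, $x'$, $\phi'$ and $w'$, all of which are uniformly continuous. This gives successively $x\to0$, $\phi\to0$, $w\to0$ and $w'\to0$, contrary to $d\in\Mc$. Hence $x$ has simple zeros at arbitrarily large times, and \eqref{vert} applies.
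\end{proof}

For $m\le3$ the same loss occurs when the gain is too small, so \eqref{G2} is sharp up to a constant factor.

\begin{theorem}\label{lowgain}
Let $m>2$. There is $\Lambda>0$, depending only on $m,k_1,\dots,k_4$, with the following property. Suppose that \eqref{G1} holds and $\delta_1^{\,q-1}\delta_2\ge\Lambda L_0^{\,q+1}$. Then the disturbance
\[
d(t)=\frac{\delta_1^2}{\delta_2}\sin\frac{\delta_2t}{\delta_1},
\]
which belongs to $\Dc(\delta_1,\delta_2)$, admits a periodic solution with $L\equiv L_0$ whose output has a vertical tangent in every half period.
\end{theorem}

\begin{proof}
With $L=L_0$ we have $w=\alpha\cos\omega\tau$, where $\alpha=\delta_1/L_0\le1$ and $\omega=\delta_2/(\delta_1L_0)$. Moreover, $\omega\ge\alpha^q\omega\ge\Lambda$. Take $\Lambda\ge2$ and put
\[
M=\alpha/\omega^2\le1,\qquad \lambda=\omega M^{1/m}=(\alpha^q\omega)^{1/(2q+1)}.
\]
Consider the continuous functions with $y(\tau+\pi/\omega)=-y(\tau)$, under the supremum norm. The operator $Jy(\tau)=\frac12\int_{\tau-\pi/\omega}^\tau y$ is compact on this space, has norm at most $\pi/(2\omega)$, and satisfies $(Jy)'=y$. Let $p=J^2w=-M\cos\omega\tau$. For $\|x\|\le2M$,
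\[
\|g(x)\|\le CM\omega/\lambda,\qquad \|h(x)\|\le CM\omega^2/\lambda^2 .
\]
If $\Lambda$ is large, the map $x\mapsto p-Jg(x)-J^2h(x)$ therefore sends this ball into itself. Schauder's theorem gives a fixed point $x$. Together with $\phi=J(w-h(x))$, it solves \eqref{frozen}, and
\[
\|x-p\|+\|x'-p'\|/\omega\le CM/\lambda .
\]
Since $p^2+(p'/\omega)^2=M^2$, all zeros of $x$ are simple when $\Lambda$ is large. Each half period contains a zero, because $x(\tau+\pi/\omega)=-x(\tau)$. Finally, $|s|\le2\delta_1/(\omega^2L_0^2)<\varepsilon_d$ by \eqref{G1}, so $L\equiv L_0$ satisfies the adaptive law.
\end{proof}

\subsection{The Best Achievable Order}

\begin{theorem}\label{main}
Let $m>2$ and $\delta_1,\delta_2>0$, and let $\sigma(m)$ be given by \eqref{sigma}.

1) For all positive $k_1,\dots,k_4,\kappa,\varepsilon_d$, every large enough $L_0$ achieves the order $\sigma(m)$ on $\Dc(\delta_1,\delta_2)$.

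2) No tuning achieves an order greater than $\sigma(m)$ on $\Dc(\delta_1,\delta_2)$.

3) On the class of all $C^\infty$ disturbances with $|\dot d|\le\delta_1$, no tuning achieves an order greater than $1-1/m$.
\end{theorem}

\begin{proof}
For $m>3$, part 1) was noted before \eqref{vert}. For $m\le3$, it is part 1) of Theorem \ref{smooth}.

For 2), fix a tuning and assume $\sigma(m)<\infty$. Choose $a_0>0$ with $2a_0\le\min\{\delta_1,\delta_2\}$, so small that \eqref{G1} and \eqref{G2} hold when both disturbance bounds are replaced by $2a_0$. If $m\le3$, apply part 2) of Theorem \ref{smooth} to $d=a_0\sin t$. If $m>3$, take $d$ in the dense set of Theorem \ref{generic} for $L_*=L_0$, so close to $a_0\sin t$ that $d\in\Dc(2a_0,2a_0)$. By Lemma \ref{bounded}, a solution with $s(0)=\phi(0)=0$ has $L\equiv L_0$. Its output therefore has vertical tangents at arbitrarily large times.

For 3), reduce $\delta_1$ until \eqref{G1} holds, and apply Theorem \ref{lowgain} with a large $\delta_2$.
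\end{proof}

\begin{remark}
The orders carry over to the motor voltages. For a smooth reference $\theta_r$ and constants $c_1,c_2>0$, put $\tilde\theta=\theta-\theta_r$ and apply to \eqref{heli} the law
\[
V=B(\theta)^{-1}\big(\ddot\theta_r-f_0(\theta)-c_1\tilde\theta-c_2\dot{\tilde\theta}-(\hat d_1,\hat d_2)^T\big).
\]
Assume that $d_1,d_2$ are smooth, that $|\theta_2|<\pi/2$, and that the motors do not saturate. If both estimates are in $\Hc^\sigma$, the linear equation for $\tilde\theta$ gives $\theta\in\Hc^{\sigma+2}$, and so $V\in\Hc^\sigma$. Conversely, $V\in\Hc^\sigma$ gives $\theta\in\Hc^{\sigma+2}$ by \eqref{heli}, and then both estimates are in $\Hc^\sigma$. The backstepping law of \cite{Wang} contains further fractional powers, whose regularity is not analyzed here.
\end{remark}

\begin{remark}
The simulations in \cite{Wang} compare the ripple of two sampled observers, and our results do not contradict them. In ideal continuous time, a converged observer with $m=2$ has $\hat d=d$. Theorem \ref{main} identifies the continuous members of the family that can retain an infinitely smooth output.
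\end{remark}

\section{Illustrative Examples}

Table \ref{tab} lists some values of \eqref{sigma}. The two examples below are exact solutions, and neither is used in the proofs.

\begin{table}[htb]
\centering
\caption{Best achievable smoothness order of the ASDO output}\label{tab}
\begin{tabular}{c|ccccccc}
\hline\hline
$m$ & $4$ & $3$ & $8/3$ & $5/2$ & $12/5$ & $7/3$ & $9/4$\\
$q$ & $1/2$ & $1$ & $3/2$ & $2$ & $5/2$ & $3$ & $4$\\
\hline
$\sigma(m)$ & $3/4$ & $2$ & $3$ & $\infty$ & $5$ & $8$ & $\infty$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Case I: An infinitely smooth output for $m=5/2$}

The injection exponents are $3/5$ and $1/5$. Let $y=a_0\sin\omega\tau$ with $0<a_0^5<\varepsilon_dL_0$ and $\omega>0$, and define
\[
x=y^5,\qquad \phi=x'+k_1y^3+k_2y^5,\qquad w=\phi'+k_3y+k_4y^5 .
\]
These functions solve \eqref{frozen} with $L\equiv L_0$. The input $w$ contains only odd harmonics, so $d$ is a trigonometric polynomial. The estimation error is $5a_0^5\omega\sin^4\omega\tau\cos\omega\tau$. It is smooth although the state passes through the singular point twice in each period. By Theorem \ref{smooth}, under \eqref{G1} and \eqref{G2} the output is ultimately smooth for every disturbance in $\Dc(\delta_1,\delta_2)$ and every initial error.

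\subsection{Case II: A jump in the second derivative for $m=3$}

This is the exponent used in the simulations of \cite{Wang2}. To obtain a closed form, drop the linear terms and take $w=\beta\tau$ with $\beta>0$. Then $x=b_\pm^3\tau^3$ for $\pm\tau\ge0$ is a solution, where $b_\pm$ are positive roots of
\[
6b_\pm^3\pm2k_1b_\pm^2+k_3b_\pm=\beta .
\]
The two roots differ because $k_1>0$. The error $3b_\pm^3\tau^2$ vanishes at the stationary point and has a Lipschitz derivative, but its second derivative jumps. This agrees with $\sigma(3)=2$.

\section{Conclusion}

We have found the best ultimate smoothness order of the ASDO for every $m>2$, in noise-free continuous time and for smooth disturbances with bounded first and second derivatives. A Lipschitz output can be guaranteed exactly when $m\le3$, and an infinitely smooth output exactly when $1/(m-2)$ is an even integer. Thus, with a large enough initial gain, replacing $m=3$ by $m=5/2$ raises the order from two to infinity without changing the structure of the observer. The constant $\eta$ in the gain conditions has not been evaluated, and the effects of sampling and measurement noise remain to be studied.

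\begin{thebibliography}{99}

\bibitem{Levant} A. Levant, Robust exact differentiation via sliding mode technique, Automatica 34 (1998) 379--384.

\bibitem{Laghrouche} S. Laghrouche, J. Liu, F. S. Ahmed, M. Harmouche, M. Wack, Adaptive second-order sliding mode observer-based fault reconstruction for PEM fuel cell air-feed system, IEEE Trans. Control Syst. Technol. 23 (2015) 1098--1109.

\bibitem{Shtessel} Y. B. Shtessel, I. A. Shkolnikov, A. Levant, Smooth second-order sliding modes: Missile guidance application, Automatica 43 (2007) 1470--1476.

\bibitem{Perruquetti} W. Perruquetti, T. Floquet, E. Moulay, Finite-time observers: Application to secure communication, IEEE Trans. Autom. Control 53 (2008) 356--360.

\bibitem{Wang} X. Wang, Z. Li, X. Yu, Z. He, Adaptive smooth disturbance observer-based fast finite-time attitude tracking control of a small unmanned helicopter, J. Franklin Inst. (2022), doi:10.1016/j.jfranklin.2022.05.035, arXiv:2106.13940.

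\bibitem{Wang2} X. Wang, Z. Li, Z. He, H. Gao, Adaptive fast smooth second-order sliding mode control for attitude tracking of a 3-DOF helicopter, arXiv:2008.10817 (2020).

\bibitem{Wang3} X. Wang, An adaptive multivariable smooth second-order sliding mode approach, arXiv:2010.05752 (2020).

\bibitem{Bernuau} E. Bernuau, A. Polyakov, D. Efimov, W. Perruquetti, Verification of ISS, iISS and IOSS properties applying weighted homogeneity, Syst. Control Lett. 62 (2013) 1159--1167.

\bibitem{Cruz} E. Cruz-Zavala, J. A. Moreno, Lyapunov functions for continuous and discontinuous differentiators, IFAC-PapersOnLine 49 (18) (2016) 660--665.

\bibitem{Voss} B. Vo{\ss}, J. A. Moreno, J. Reger, Minimizing the homogeneous $\mathcal L_2$-gain of homogeneous differentiators, arXiv:2311.10519 (2023).

\bibitem{Ding} S. Ding, A. Levant, S. Li, Simple homogeneous sliding-mode controller, Automatica 67 (2016) 22--32.

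\bibitem{Aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, D. G\'omez-Guti\'errez, Optimal robust exact first-order differentiators with Lipschitz continuous output, arXiv:2404.05863 (2024).

\bibitem{Khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{KN} J. J. Kohn, L. Nirenberg, Degenerate elliptic-parabolic equations of second order, Comm. Pure Appl. Math. 20 (1967) 797--872.

\end{thebibliography}

\end{document}
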